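# The cost of making a nested case-control sample independent when only some events are selected as cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Subjects in a nested case-control (NCC) study are not sampled independently. For studies in which only some events are cases, Zhou, Wang, Zheng and Cai (2021) proposed a weight, together with a perturbation method that reproduces this dependence. We ask how much further one can go.

First, the dependence can be removed exactly by exchanging some subjects after sampling, and we prove lower bounds on how many. Suppose that the control sampling probabilities are at most 1/2 and that no risk set is very small. With $n$ cases and $m$ controls per case, making the controls independent requires at least a constant times $\sqrt{mn}$ added subjects on average, under any matching rule. Under exact matching or no matching, with untied case times, we determine the minimum for each cohort up to absolute constants.

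Second, for any model and bounded loss, the risk attainable from an NCC study lies between the risks attainable from two independent designs, up to an explicit error. This limits the gain from any weight or other estimator. The relative margin between the designs involves the logarithm of the cohort size. A multi-center example shows that the logarithm is necessary and gives exact thresholds.

**Keywords:** between-subject correlation, coupling, lower bound, nested case-control, perturbation.

## 1 Introduction

Biomarkers for risk prediction are often too expensive to measure on a whole cohort. In an NCC study they are measured on cases and on a few controls drawn from the risk set of each case. The number of controls per case is fixed and the risk sets overlap, so the sampling indicators are dependent. Theory developed for independently missing data therefore does not apply directly.

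The dependence has mostly been handled for one class of estimators at a time. Samuelsen (1997) derived the covariances needed for the inverse probability weighted (IPW) Cox estimator. Cai and Zheng (2011, 2012) treated IPW estimators of accuracy measures, and Cai and Zheng (2013) introduced a perturbation method because the ordinary bootstrap misses these covariances. Efficiency results are available for particular semiparametric models (Goldstein and Zhang, 2009; Zeng and Lin, 2014).

Zhou et al. (2021) considered studies in which only a fraction $\pi_1$ of the events are cases. Their weight is $1/\pi_1$ for a case and zero for an *event control*, that is, an event sampled only as a control. Their perturbation method reproduces both the between-case and the between-control correlations. Other weights for this design are given by Zhou et al. (2022) and López-Nieto-Veitch et al. (2026). Two questions remain. Can the dependence be removed, so that it need not be handled separately for each estimator? And how much could any estimator extract from the sub-cohort, event controls included?

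For the first question, we show that exponential perturbation variables, like those used by Zhou et al., turn an NCC sample into an exactly independent sample. The price is that some subjects must be added. Our main result, Theorem 2, bounds this price from below for every possible method, provided that the control sampling probabilities are at most 1/2 and the risk sets are not very small. Under exact matching or no matching, with untied case times, our construction is optimal up to an absolute constant on each cohort. Under caliper matching it is optimal up to a factor that depends on the number of matching variables and on the local variation of the risk set sizes.

For the second question, Theorem 3 places the NCC design between two independent designs. It holds in finite samples, for every matching rule, model and bounded loss. Theorem 4 shows that its logarithmic margin cannot be removed.

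The construction is an application of the soft local times of Popov and Teixeira (2015), who also used them for two-sided comparisons of random sets. For one simple random sample it reduces to the coupling of Hájek (1960). We do not claim these ideas. Our contributions are the lower bounds, the exact thresholds, and the explicit finite-sample bounds for NCC designs.

Two other results are close in spirit. Chiba and Morikawa (2026) develop first-order efficiency theory for dependent survey designs. Han and Niles-Weed (2024) bound the $\chi^2$ divergence between shuffled independent draws and identically distributed draws, a setting that includes the pooled controls when $m=1$. These concern asymptotic efficiency and approximate independence, whereas we study exact independence and its minimal cost.

Section 2 presents the construction and the lower bound. Section 3 compares the NCC design with independent designs, and Section 4 works out a multi-center example. Section 5 discusses limitations. The proofs are in the Appendices.

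## 2 Design Specification and Removal of the Dependence

### 2.1 Notation

The cohort has $N$ subjects. Let $\mathfrak D$ denote the data available on all of them, including the follow-up times $T_j$, the event indicators $\delta_j$ and the matching variables. The biomarkers $\mathbf Z_j$ are observed only on sampled subjects. Given $\mathfrak D$, sampling is independent of the biomarkers. Probabilities are conditional on $\mathfrak D$ unless we say otherwise.

There are $D$ events, and the cases are a simple random sample of $n=\pi_1D\ge1$ of them. For an event $i$, let $R_i$ be the set of *other* subjects who are at risk at $T_i$ and satisfy the matching rule. Unless a rule is specified, the $R_i$ may be any sets determined by $\mathfrak D$. Write $r_i=|R_i|$, and let $r_{\min}$ be the smallest $r_i$ over the events. We assume throughout that $r_{\min}\ge m+2$.

Independently for each case $i$, a simple random sample of $m\ge1$ controls is drawn from $R_i$. Let $V_{1j}$ and $V_{0j}$ indicate that $j$ is a case and that $j$ is ever a control. Given the cases, $V_{0j}$ has mean

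$$
\widehat p_{0j}=1-\prod_{\text{cases }i:\ j\in R_i}(1-m/r_i).
$$

The weight of Zhou et al. (2021) is

$$
\widehat w_j=\delta_jV_{1j}/\pi_1+(1-\delta_j)V_{0j}/\widehat p_{0j}. \tag{1}
$$

We also use three quantities that do not depend on which events are cases:

$$
\Lambda_j=\sum_{\text{events }i:\ j\in R_i}\frac1{r_i},\qquad h_j=m\pi_1\Lambda_j,\qquad q_j=1-(1-\pi_1\delta_j)e^{-h_j}.
$$

Here $\Lambda_j$ is a Nelson–Aalen cumulative hazard over the matched risk sets. An *independent design* samples subjects independently given $\mathfrak D$, with probabilities determined by $\mathfrak D$.

### 2.2 Exact independence via perturbation

Put the cases in random order, and do the same with the controls of each case. The sub-cohort is then the result of $n$ case draws followed by $mn$ control draws, each uniform on a *pool*. The pool of the $l$th case has $D-l+1$ members. The pool of the $l$th control of case $i$ has $r_i-l+1$ members.

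Attach an independent $\mathrm{Exp}(1)$ variable $\xi$ to every draw. Apply the following steps to the case draws and, separately, to the control draws.

1. Give each subject a counter that starts at zero.
2. At each draw, add $\xi/(\text{pool size})$ to the counter of every member of the pool.
3. If $j$ is drawn, let $E_j$ be its counter just after it is first drawn. Otherwise let $E_j$ be its final counter plus a new independent $\mathrm{Exp}(1)$ variable $e_j$.

Denote the results by $E_{1j}$ and $E_{0j}$. They can be generated from the matched sets after the study is complete. Write $\xi_{il}$ for the variable attached to the $l$th control of case $i$, and set

$$
G_j=\sum_{\text{cases }i:\ j\in R_i}\ \sum_{l=1}^m\frac{\xi_{il}}{r_i-l+1}.
$$

**Theorem 1.** *The $2N$ variables $E_{1j},E_{0j}$ are independent $\mathrm{Exp}(1)$ variables, independent of $\mathfrak D$ and the biomarkers. Almost surely, the cases are the $n$ events with the smallest $E_{1j}$, and $V_{0j}=I(E_{0j}\le G_j)$.*

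**Remark 1.** Zhou et al. perturb $\widehat p_{0j}$ by replacing $m$ in each factor with a sum of $m$ random variables, which are exponential in their simulations. To first order in $1/r_i$, these factors agree with those of $e^{-G_j}$. Their perturbed probability is thus almost the exact random threshold in Theorem 1.

Replacing the random thresholds by fixed ones gives an independent sample. Let $\widetilde V_{1j}=\delta_jI(1-e^{-E_{1j}}\le\pi_1)$.

**Corollary 1.** *The set $\{j:\widetilde V_{1j}=1\text{ or }E_{0j}\le h_j\}$ follows the independent design with probabilities $q_j$. The expected number of its members outside the NCC sub-cohort is at most $(m+1)\sqrt{nN/r_{\min}}$.*

### 2.3 The lower bound

The weight (1) involves two kinds of dependence: between the cases, and between the controls given the cases. The first is settled by Hájek's coupling. An independent sample of events with probability $\pi_1$ has $B\sim\mathrm{Bin}(D,\pi_1)$ members, so it must add at least $(B-n)_+$ events to the cases. The indicators $\widetilde V_{1j}$ add exactly that many.

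For the controls, fix $\mathfrak D$, the cases, and a set $\mathcal A$ of subjects. For the weight (1), the relevant $\mathcal A$ is the set of non-events. A *repair* is any vector $(\widetilde V_{0j})_{j\in\mathcal A}$ of independent Bernoulli variables with means $\widehat p_{0j}$. It may depend on the control sample in any way. Its *cost* is the expected number of added controls,

$$
E\,\#\{j\in\mathcal A:\ \widetilde V_{0j}=1,\ V_{0j}=0\}.
$$

This also equals the expected number of dropped controls. Let $C_{\rm opt}$ be the minimal cost. Let $C_{\rm exp}$ be the cost of the repair $\widetilde V_{0j}=I(1-e^{-E_{0j}}\le\widehat p_{0j})$ given by Theorem 1.

**Theorem 2.** *Suppose that $\widehat p_{0j}\le1/2$ for $j\in\mathcal A$, and that every case has $r_i\ge8$ and $|R_i\cap\mathcal A|\ge r_i/2$. There is an absolute constant $c>0$ for which the following hold.*

*(a) For any matching rule,*

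$$
c\sqrt{mn}\le C_{\rm opt}\le C_{\rm exp}\le\sqrt{mnN/r_{\min}}.
$$

*(b) Suppose that controls are matched exactly on a category $s$, or not at all, and that no other follow-up time equals the time of a case. Let $k_{s\ell}$ be $m$ times the number of cases in category $s$ with $2^\ell\le|R_i\cap\mathcal A|<2^{\ell+1}$. Then*

$$
c\sum_{s,\ell}\sqrt{k_{s\ell}}\le C_{\rm opt}\le C_{\rm exp}\le2\sum_{s,\ell}\sqrt{k_{s\ell}}.
$$

*(c) Suppose that controls are matched within positive calipers on $d$ real variables, and possibly on a category. Suppose also that $|R_i\cap\mathcal A|>3^d$ for every case. Divide each category into grid cells $g$ whose sides equal the calipers. Let $k_g$ be $m$ times the number of cases in $g$. Let $\kappa$ be the maximum over cells of $|\bigcup_iR_i|/\min_ir_i$, where $i$ ranges over the cases in the cell. Then*

$$
c_d\sum_g\sqrt{k_g}\le C_{\rm opt}\le C_{\rm exp}\le\kappa\sum_g\sqrt{k_g},
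$$

*where $c_d>0$ depends only on $d$.*

No distribution is assumed for the cohort. If every risk set contains a fixed fraction of the cohort, part (a) shows that the minimal cost is of exact order $\sqrt{mn}$. Now suppose that $S$ categories have equally many cases, with risk sets of comparable sizes within each category. Part (b) then gives the order $\sqrt{Smn}$. The repair is negligible relative to the $mn$ control draws if and only if the number of draws per category tends to infinity.

**Remark 2.** Changing the target probabilities does not avoid the bound. Suppose that independent indicators with means $p'_j$ differ from the $V_{0j}$ in $x$ places on average. Then $\sum_j|p'_j-\widehat p_{0j}|\le x$, so independent flips restore the means $\widehat p_{0j}$ with at most $x$ further expected changes. The result is a repair with at most $2x$ expected changes, half of which are additions. Hence $x\ge C_{\rm opt}$.

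## 3 Comparison with Independent Designs

We say that one design *imitates* another with error $\varepsilon$ if, for every $\mathfrak D$, their samples can be coupled so that the first contains the second with probability at least $1-\varepsilon$.

An analyst who holds the first sample can then draw the second, with any matched-set labels, from its conditional distribution. On the containment event, all the biomarkers needed for the second sample are available. Any estimator for the second design can therefore be reproduced with probability at least $1-\varepsilon$. For a loss in $[0,1]$, its risk changes by at most $\varepsilon$ under every distribution of the cohort.

Let $a_j$ be the largest $m/r_i$ over the events $i$ with $j\in R_i$, and let $a_j=0$ if there are none. For $L\ge1$, define

$$
\pi^-=\big(\sqrt{\pi_1}-\sqrt{L/D}\big)_+^2,\qquad \pi^+=\min\Big\{1,\big(\sqrt{\pi_1}+\sqrt{L/D}\big)^2\Big\},
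$$

$$
h_j^-=\big(\sqrt{h_j}-\sqrt{a_jL}\big)_+^2,\qquad h_j^+=\frac{\big(\sqrt{h_j}+\sqrt{a_jL}\big)^2}{1-a_j},
$$

and $q_j^\pm=1-(1-\pi^\pm\delta_j)e^{-h_j^\pm}$.

**Theorem 3.** *Let $\varepsilon=(N+1)e^{-L}$. For any matching rule, the independent design $q^+$ imitates the NCC design, and the NCC design imitates the independent design $q^-$, each with error $\varepsilon$. Consequently, for any model of cohorts satisfying Section 2.1 and any loss in $[0,1]$, the minimax risks over randomized estimators satisfy*

$$
\mathcal R(q^+)-\varepsilon\le\mathcal R(\mathrm{NCC})\le\mathcal R(q^-)+\varepsilon. \tag{2}
$$

*The expected sample sizes of the two independent designs differ by*

$$
\sum_j(q_j^+-q_j^-)\le(m+1)\Big\{4\sqrt{nLN/r_{\min}}+3LN/r_{\min}\Big\}. \tag{3}
$$

The left side of (2) is a lower bound for all weighted, augmented and likelihood-based estimators. The right side is achieved by dropping subjects, with no new assay.

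Taking $L=3\log(N+1)$ gives $\varepsilon<N^{-2}$. If $m$ and $N/r_{\min}$ are bounded, the two designs then differ by $O(\sqrt{n\log N}+\log N)$ subjects. For an individual subject, $\nu_j=h_j/a_j$ is an effective number of cases for which $j$ is eligible. We have $q_j^\pm/q_j\to1$ if $a_j\to0$ and both $n$ and $\nu_j$ grow faster than $\log N$.

**Remark 3.** The proof also shows that the subjects with $\widehat w_j>0$ imitate the independent design with probability $\pi^-$ for events and $q_j^-$ for non-events. For an event,

$$
q_j\le\pi_1\{1+m(1-\pi_1)\Lambda_j\}.
$$

Up to the margins in Theorem 3, the event controls are thus worth no more than multiplying the event sampling rate by $1+m(1-\pi_1)\Lambda_j$. This holds for every parameter. With $m=3$, $\pi_1=0.2$ and $\Lambda_j\le0.05$, the factor is at most 1.12. The statement concerns the information that (1) discards. It does not say that the IPW estimator uses the remaining information efficiently.

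## 4 A Multi-Center Example

One of the studies that motivated Zhou et al. (2021) sampled 10 cases in each of 51 hospitals, with one control per case. We consider an idealized version.

There are $S$ hospitals. Each has $D_0$ events and $N_0$ non-events, and the non-events are followed beyond the last event. In each hospital, $\pi_1D_0$ events are sampled as cases. Controls are matched on hospital only, so there are $k=m\pi_1D_0$ control draws per hospital. Theorem 1 applies to the controls, since its proof conditions on the cases.

We take $\mathcal A$ to be the non-events and treat the biomarkers of the events as known. Imitation in this section therefore refers only to the non-events.

### 4.1 The exact cost

**Proposition 1.** *As $N_0\to\infty$ with the other quantities fixed, both $C_{\rm opt}$ and $C_{\rm exp}$ converge to $Sk^{k+1}e^{-k}/k!$.*

In this limit the construction is optimal, including the constant. Table 1 evaluates the formula. For $S=51$ and $k=10$, about 64 of the 510 controls must be exchanged. If the same 510 draws came from one large hospital, about 9 would suffice.

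**Table 1.** Limiting minimal cost as a percentage of the number of control draws.

| $k$ | 1 | 3 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Cost (%) | 36.8 | 22.4 | 12.5 | 4.0 | 1.3 |

### 4.2 The exact thresholds

Now fix $m$ and $\pi_1$. Let $S\to\infty$ with $N_0=k^2$ and $k/\log S\to\gamma\in(0,\infty)$. For fixed $u>0$, let $\mathcal B(u)$ be the design that samples each non-event independently with probability $uk/N_0$. Let $u_-<1<u_+$ be the roots of

$$
u-1-\log u=1/\gamma.
$$

**Theorem 4.** *In this setting the following hold.*

*(a) If $u<u_-$, the NCC design imitates $\mathcal B(u)$ with error $o(1)$. If $u>u_-$, there is a model with a binary parameter whose minimax error probability is $o(1)$ under $\mathcal B(u)$ and $1/2$ under the NCC design.*

*(b) If $u>u_+$, then $\mathcal B(u)$ imitates the NCC design with error $o(1)$. If $u<u_+$, there is a model with a binary parameter whose minimax error probability is $o(1)$ under the NCC design and $1/2-o(1)$ under $\mathcal B(u)$.*

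For $\gamma=10$, for instance, the thresholds are 0.62 and 1.52. As $\gamma\to\infty$, we have $u_\pm=1\pm\sqrt{2/\gamma}+O(1/\gamma)$.

When $\pi_1=1$, the example is a special case of Theorem 3, with $\log N\sim\log S$ and $\nu_j\sim k/m$ for non-events. For fixed $m$, the relative margin of order $\sqrt{(\log N)/\nu_j}$ in that theorem therefore cannot be improved in general.

## 5 Discussion

The between-subject dependence in an NCC study can be removed exactly, for any case fraction and any matching rule. Theorem 2 identifies the order of the minimal cost for the usual matching rules, under the conditions stated there. Theorem 3 reduces the question of how far an NCC estimator can be improved to the same question for independent designs.

There are several limitations. A repair simplifies the distribution of the sample, but it need not make the IPW estimator more precise, since removing negative correlations can increase a variance. It also does nothing for subjects with $\widehat p_{0j}=0$.

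The constants in Theorem 2 are not optimized, and for arbitrary matching rules part (a) leaves a gap of order $\sqrt{N/r_{\min}}$. Our cost bounds treat the case and control indicators separately, so we do not claim that Corollary 1 is optimal for their union. Finally, the parameters in Theorem 4 are worst-case constructions. Smooth parameters such as the false positive rate may need much weaker conditions.

## Appendices

### A Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** We give the soft local time argument in the form needed here. Consider a fixed number of uniform draws, where the pool $A_t$ of draw $t$ is determined by the subjects drawn earlier.

These draws can be generated in a second way. Give each subject an independent $\mathrm{Exp}(1)$ clock. At step $t$, draw the member $J_t$ of $A_t$ with the smallest clock, and call that value $\xi_t/|A_t|$. Subtract it from all clocks in $A_t$, and give $J_t$ a new independent $\mathrm{Exp}(1)$ clock.

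Suppose that, given the past, the clocks before step $t$ are independent $\mathrm{Exp}(1)$ variables. By the memoryless property, $J_t$ is uniform on $A_t$, the variable $\xi_t$ is $\mathrm{Exp}(1)$, and the updated clocks are independent $\mathrm{Exp}(1)$ variables. These three objects are mutually independent given the past.

By induction, the draws have the required distribution, and the $\xi_t$ and the final clocks are independent $\mathrm{Exp}(1)$ variables, independent of the draws. This is the joint distribution used in Section 2.2, with the final clocks as the $e_j$. In this version $E_j$ is exactly the initial clock of $j$. Hence the $E_j$ are independent $\mathrm{Exp}(1)$ variables.

Apply this to the case draws given the cohort. Then apply it to the control draws given the cohort and all variables of the case stage. This proves the first assertion.

Events that are not cases belong to every case pool, so their $E_{1j}$ exceed those of all cases. If $V_{0j}=1$, then $E_{0j}$ is at most the final counter, which is at most $G_j$. If $V_{0j}=0$, then $E_{0j}=G_j+e_j>G_j$. ∎

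For later use, write $\Gamma_i=\sum_{l=1}^m\xi_{il}$, with independent copies for the events that are not cases, and set

$$
G'_j=\sum_{\text{events }i:\ j\in R_i}V_{1i}\Gamma_i/r_i.
$$

Then

$$
EG'_j=h_j,\qquad G'_j\le G_j\le G'_j/(1-a_j). \tag{A.1}
$$

**Proof of Corollary 1.** Independence and the probabilities $q_j$ follow from Theorem 1. The case stage adds $E(B-n)_+\le\sqrt n/2$ subjects on average. For the control stage,

$$
P(V_{0j}=0,\ E_{0j}\le h_j)\le P(e_j\le h_j-G_j)\le E(h_j-G'_j)_+\le\tfrac12\operatorname{Var}(G'_j)^{1/2}.
$$

The covariances of the $V_{1i}$ are nonpositive and $E\Gamma_i^2=m(m+1)$. Hence

$$
\sum_j\operatorname{Var}(G'_j)\le\pi_1m(m+1)\sum_{\text{events }i}\frac1{r_i}\le\frac{nm(m+1)}{r_{\min}}.
$$

By the Cauchy–Schwarz inequality, the control stage adds at most $\frac12(m+1)\sqrt{nN/r_{\min}}$ subjects on average. Adding the two bounds gives the result. ∎

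### B Proof of Theorem 2

Throughout this appendix the cases are fixed, $i$ ranges over the cases, and $p_j=\widehat p_{0j}$.

#### B.1 Upper bounds

Let $W_j=(1-p_j)e^{G_j}$. Since $Ee^{t\xi}=1/(1-t)$ for $t<1$, telescoping products give

$$
Ee^{G_j}=\prod_{i:\,j\in R_i}\frac{r_i}{r_i-m},\qquad Ee^{2G_j}=\prod_{i:\,j\in R_i}\frac{r_i(r_i-1)}{(r_i-m)(r_i-m-1)}.
$$

In particular, $EW_j=1$. Subject $j$ is added exactly when $V_{0j}=0$ and $e^{-e_j}\ge W_j$. The variables $V_{0j}$, $W_j$ and $e_j$ are independent, so

$$
P(j\text{ is added})=(1-p_j)E(1-W_j)_+\le\tfrac12(1-p_j)\operatorname{Var}(W_j)^{1/2}. \tag{B.1}
$$

We have $(1-p_j)^2\operatorname{Var}(W_j)=\prod\alpha_i-\prod\beta_i$, where the products are over $i$ with $j\in R_i$ and

$$
\alpha_i=\frac{(r_i-m)^3(r_i-1)}{r_i^3(r_i-m-1)},\qquad\beta_i=\frac{(r_i-m)^2}{r_i^2}.
$$

The function $x^3/(x-1)$ increases for $x\ge2$, so $\alpha_i\le1$. Also,

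$$
0\le\alpha_i-\beta_i=\frac m{r_i^2}\cdot\frac{(r_i-m)^2}{r_i(r_i-m-1)}\le\frac{2m}{r_i^2}.
$$

Using $\prod\alpha_i-\prod\beta_i\le\sum(\alpha_i-\beta_i)$, we obtain

$$
C_{\rm exp}\le\sum_{j\in\mathcal A}\Big(\sum_{i:\,j\in R_i}\frac m{r_i^2}\Big)^{1/2}. \tag{B.2}
$$

By the Cauchy–Schwarz inequality, this is at most $(N\sum_im/r_i)^{1/2}$. The upper bound in (a) follows.

For (b) and (c), split the inner sum in (B.2) into the stated groups of cases and use $\sqrt{x+y}\le\sqrt x+\sqrt y$. A group with $k$ control draws contributes at most

$$
\sqrt k\;\Big|\mathcal A\cap\bigcup_iR_i\Big|\Big/\min_ir_i.
$$

In (c) this is at most $\kappa\sqrt k$. In (b) the risk sets within a category are nested, so it is at most $2\sqrt k$.

#### B.2 A lower bound from the covariances

For $A\subset\mathcal A$, let $b_i(A)=|R_i\cap A|$ and define

$$
\mu(A)=\sum_i\frac{m\,b_i(A)}{r_i},\qquad\Delta(A)=-\sum_{j,j'\in A,\ j\ne j'}\operatorname{Cov}(V_{0j},V_{0j'}).
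$$

Case $i$ misses two given members of $R_i$ with probability

$$
\frac{(r_i-m)(r_i-m-1)}{r_i(r_i-1)}=\Big(1-\frac m{r_i}\Big)^2\Big\{1-\frac m{(r_i-1)(r_i-m)}\Big\}.
$$

This gives the covariance formula of Samuelsen (1997):

$$
-\operatorname{Cov}(V_{0j},V_{0j'})=(1-p_j)(1-p_{j'})\Big[1-\prod_{i:\,j,j'\in R_i}\Big\{1-\frac m{(r_i-1)(r_i-m)}\Big\}\Big].
$$

Put $y=\sum_{i:\,j,j'\in R_i}m/r_i^2$. Then $y\le-\log(1-p_j)<1$, so the square bracket is at least $1-e^{-y}\ge y/2$. The negative covariance is therefore at least $y/8$. Since $b(b-1)\ge b^2/2$ for $b\ge2$,

$$
\Delta(A)\ge\frac m{16}\sum_{i:\ b_i(A)\ge2}\Big\{\frac{b_i(A)}{r_i}\Big\}^2. \tag{B.3}
$$

**Lemma 1.** *For any nonempty family of disjoint subsets $A_g$ of $\mathcal A$,*

$$
C_{\rm opt}\ge\frac{\big\{\sum_g\sqrt{\Delta(A_g)}\big\}^3}{14\big\{\sum_g\sqrt{1+\mu(A_g)}\big\}^2}.
$$

**Proof.** Take any repair and one set $A$. Put

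$$
X=\sum_{j\in A}(V_{0j}-p_j),\qquad Y=\sum_{j\in A}(\widetilde V_{0j}-p_j).
$$

The expected number of additions in $A$ is at least $E(Y-X)_+=\frac12E|Y-X|$. Also, $EY^2-EX^2=\Delta(A)$.

We use two published facts. First, the indicators of a simple random sample are negatively associated. This property is preserved under independent unions and under increasing functions of disjoint groups of variables (Joag-Dev and Proschan, 1983). Hence the $V_{0j}$ are negatively associated. Second, a convex function of a sum of bounded negatively associated variables has expectation no larger than for independent variables with the same marginals (Shao, 2000, Theorem 1).

With $v=EY^2\le\sum_{j\in A}p_j\le\mu(A)$, these facts give

$$
EX^4\le EY^4\le3v^2+v\le3\{1+\mu(A)\}^2.
$$

Now $|Y-X|\,|Y+X|^3\le8(X^4+Y^4)$. By Hölder's inequality,

$$
\begin{aligned}
\Delta(A)=E\{(Y-X)(Y+X)\}&\le(E|Y-X|)^{2/3}\big\{E\big(|Y-X|\,|Y+X|^3\big)\big\}^{1/3}\\
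&\le(E|Y-X|)^{2/3}\big[49\{1+\mu(A)\}^2\big]^{1/3}.
\end{aligned}
$$

Write $\Delta_g=\Delta(A_g)$ and $w_g=1+\mu(A_g)$. Summing over the disjoint sets gives

$$
C_{\rm opt}\ge\frac1{14}\sum_g\frac{\Delta_g^{3/2}}{w_g}.
$$

A second application of Hölder's inequality gives

$$
\sum_g\sqrt{\Delta_g}\le\Big(\sum_g\frac{\Delta_g^{3/2}}{w_g}\Big)^{1/3}\Big(\sum_g\sqrt{w_g}\Big)^{2/3},
$$

and the lemma follows. ∎

#### B.3 Choice of the sets

*Part (a).* Take the single set $\mathcal A$. By (B.3), $\Delta(\mathcal A)\ge mn/64$, while $1+\mu(\mathcal A)\le2mn$. Lemma 1 gives the bound.

*Part (b).* Put $\Phi=\sum_{s,\ell}\sqrt{k_{s\ell}}$. Rank the members of $\mathcal A$ in each category by decreasing follow-up time. Each $R_i\cap\mathcal A$ is then an initial segment with at least four members.

For each $(s,\ell)$ with $k_{s\ell}>0$, let $A_{s\ell}$ consist of ranks $2^{\ell-1}+1,\dots,2^\ell$ in category $s$. These sets are disjoint. A case in group $(s,\ell)$ has $b_i(A_{s\ell})=2^{\ell-1}\ge2$ and $r_i<2^{\ell+2}$. By (B.3),

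$$
\Delta(A_{s\ell})\ge k_{s\ell}/1024,\qquad\text{so}\qquad\sum\sqrt{\Delta(A_{s\ell})}\ge\Phi/32.
$$

The risk set of a case in group $(s,\ell')$ misses $A_{s\ell}$ if $\ell'\le\ell-2$. Otherwise $b_i(A_{s\ell})/r_i\le2^{\ell-1-\ell'}$. Hence

$$
\mu(A_{s\ell})\le\sum_{\ell'\ge\ell-1}2^{\ell-1-\ell'}k_{s\ell'},\qquad\sum\sqrt{\mu(A_{s\ell})}\le\frac{\Phi}{1-2^{-1/2}}\le4\Phi.
$$

There are at most $\Phi$ nonempty groups, so $\sum\sqrt{1+\mu(A_{s\ell})}\le5\Phi$. Lemma 1 gives $C_{\rm opt}\ge c\Phi$.

*Part (c).* Put $\Phi=\sum_g\sqrt{k_g}$. Each cell has $3^d$ neighbors in its category, counting itself. The set $R_i$ lies in the neighbors of the cell of $i$. Assign case $i$ to a neighbor containing the most members of $R_i\cap\mathcal A$. That number is at least 2 and at least $r_i/(2\cdot3^d)$.

Let $k'_g$ be $m$ times the number of cases assigned to $g$. For $k'_g>0$, let $A_g$ be the part of $\mathcal A$ in cell $g$. By (B.3), $\Delta(A_g)\ge k'_g/(64\cdot9^d)$. With sums over the neighbors $g'$ of $g$,

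$$
k_g\le\sum_{g'}k'_{g'},\qquad k'_g\le\sum_{g'}k_{g'},\qquad\mu(A_g)\le\sum_{g'}k_{g'}.
$$

Take square roots, sum over $g$, and use $1\le k'_g$ for the chosen cells. This gives

$$
\sum\sqrt{\Delta(A_g)}\ge\frac{\Phi}{8\cdot9^d},\qquad\sum\sqrt{1+\mu(A_g)}\le2\cdot3^d\,\Phi.
$$

Lemma 1 completes the proof. ∎

### C Proof of Theorem 3

By Theorem 1, the sets

$$
\mathcal S^\pm=\{j:\delta_j=1,\ 1-e^{-E_{1j}}\le\pi^\pm\}\cup\{j:E_{0j}\le h_j^\pm\}
$$

follow the independent designs $q^\pm$. Let $B^\pm\sim\mathrm{Bin}(D,\pi^\pm)$ be the size of the first set in the union. The sub-cohort contains $\mathcal S^-$ if $B^-\le n$ and $G_j\ge h_j^-$ for all $j$. It is contained in $\mathcal S^+$ if $B^+\ge n$ and $G_j\le h_j^+$ for all $j$. It suffices to show that each of these conditions fails with probability at most $e^{-L}$.

*Cases.* Let $B\sim\mathrm{Bin}(D,x)$ with $x>0$, and put $e^t=\sqrt{\pi_1/x}$. Since $t\ge1-e^{-t}$,

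$$
Ee^{t(B-n)}\le\exp\{Dx(e^t-1)-tn\}\le\exp\{-D(\sqrt x-\sqrt{\pi_1})^2\}.
$$

Markov's inequality gives the claim for $B^\pm$. If $\pi^-=0$ or $\pi^+=1$, the corresponding condition always holds.

*Controls.* If $a_j=0$, then $G_j=h_j^\pm=0$. Otherwise take $t<1/a_j$. For an event $i$, let $z_i=(1-t/r_i)^{-m}$ if $j\in R_i$, and let $z_i=1$ if not.

A convex function of a sum sampled without replacement has expectation no larger than under sampling with replacement (Hoeffding, 1963, Theorem 4). Applying this to the $\log z_i$ gives

$$
Ee^{tG'_j}=E\prod_{\text{cases }i}z_i\le\Big(\frac1D\sum_{\text{events }i}z_i\Big)^n\le\exp\Big\{\pi_1\sum_{\text{events }i}(z_i-1)\Big\}.
$$

For $j\in R_i$, Bernoulli's inequality and the monotonicity of $t/(1-at)$ in $a$ give

$$
z_i-1\le\frac m{r_i}\cdot\frac t{1-mt/r_i}\le\frac m{r_i}\cdot\frac t{1-a_jt}.
$$

Thus $\log Ee^{tG'_j}\le h_jt/(1-a_jt)$. For $x>0$, choose $t$ so that $1-a_jt=\sqrt{h_j/x}$. Then

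$$
Ee^{t(G'_j-x)}\le\exp\{-(\sqrt x-\sqrt{h_j})^2/a_j\}.
$$

This bounds $P(G'_j\ge x)$ when $x>h_j$, and $P(G'_j\le x)$ when $x<h_j$. Together with (A.1), it gives $P(G_j<h_j^-)\le e^{-L}$ and $P(G_j>h_j^+)\le e^{-L}$. A union bound proves both imitation statements, and (2) follows.

*Sample sizes.* For $x,y\ge0$,

$$
(\sqrt x+\sqrt y)^2-(\sqrt x-\sqrt y)_+^2\le4\sqrt{xy}+y.
$$

Also, $e^{-x}-e^{-x/(1-a)}\le\min\{1,a/(1-a)\}\le2a$ for $0\le a<1$. Therefore

$$
\sum_j(q_j^+-q_j^-)\le4\sqrt{nL}+L+\sum_j\big(4\sqrt{h_ja_jL}+a_jL+2a_j\big).
$$

Now $\sum_jh_j=mn$ and $a_j\le m/r_{\min}$. The Cauchy–Schwarz inequality gives (3). ∎

### D Proofs for the Multi-Center Example

In a given hospital, let $\Gamma\sim\mathrm{Gamma}(k,1)$ be the sum of the $k$ variables $\xi_{il}$. Every non-event $j$ in that hospital satisfies

$$
\frac{\Gamma}{N_0+D_0}\le G_j\le\frac{\Gamma}{N_0-m},\qquad\frac{k}{N_0+D_0}\le-\log(1-\widehat p_{0j})\le\frac k{N_0-m}. \tag{D.1}
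$$

#### D.1 Proof of Proposition 1

Under any repair, the number $Y$ of sampled non-events in a hospital is binomial. By (D.1), it converges in distribution to $Y_\infty\sim\mathrm{Poisson}(k)$. At least $(Y-k)_+$ subjects are added in that hospital. Hence $\liminf C_{\rm opt}\ge S\,E(Y_\infty-k)_+$.

Conversely, (B.1), (D.1) and the inequality $1-W_j\le-\log W_j$ give

$$
C_{\rm exp}\le SN_0\,E\Big(\frac k{N_0-m}-\frac\Gamma{N_0+D_0}\Big)_+\longrightarrow S\,E(k-\Gamma)_+.
$$

Both $E(Y_\infty-k)_+$ and $E(k-\Gamma)_+$ equal $k^{k+1}e^{-k}/k!$. ∎

#### D.2 Proof of Theorem 4

Let $\psi(v)=v-1-\log v$.

*Imitation.* Realize $\mathcal B(u)$ as the set of non-events with $E_{0j}\le-\log(1-uk/N_0)$. This threshold is $(1+o(1))uk/N_0$. Chernoff's bound gives $P(\Gamma\le vk)\le e^{-k\psi(v)}$ for $v<1$, and $P(\Gamma\ge vk)\le e^{-k\psi(v)}$ for $v>1$.

If $u<u_-$ or $u>u_+$, choose $v$ strictly between $u$ and the nearer root. Then $Se^{-k\psi(v)}\to0$. Since $D_0/N_0\to0$, (D.1) and Theorem 1 give the required containment in all hospitals with probability tending to one.

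*Sample counts.* For integers $x$ with $x/k\to y>0$, Stirling's formula gives

$$
P\{\mathrm{Bin}(k^2,u/k)=x\}=\exp\big[-k\{u-y+y\log(y/u)\}+o(k)\big]. \tag{D.2}
$$

Under $\mathcal B(u)$ the hospital counts are independent and stochastically increasing in $u$.

Suppose that $u>u_-$. Apply (D.2) at $\min(u,1)$ with $x=k+1$. With probability tending to one, some hospital has at least $k+1$ sampled non-events under $\mathcal B(u)$. Under the NCC design, no hospital has more than $k$.

Suppose that $u<u_+$, and put $u'=\max(u,1)$. Choose $y\in(0,1)$ so close to 1 that $u'-y+y\log(y/u')<1/\gamma$, and let $k'=\lceil yk\rceil$. By (D.2), with probability tending to one, some hospital has fewer than $k'$ sampled non-events under $\mathcal B(u)$.

Under the NCC design, each draw fails to give a new non-event with conditional probability at most $\eta=(D_0+k)/(N_0-m)=O(1/k)$. A hospital has at least $(1-y)k$ such failures with probability at most $2^k\eta^{(1-y)k}=o(1/S)$. So every hospital has at least $k'$ distinct non-event controls, with probability tending to one.

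*The two models.* We use the polynomial construction of Shamir (1979). Take a prime $Q>N_0$, and number the non-events of each hospital $x=1,\dots,N_0$. The biomarker of subject $x$ in hospital $s$ is $f_s(x)$, where $f_s$ is an unknown polynomial over the integers modulo $Q$.

A polynomial of degree at most $t$ is determined by any $t+1$ of its values. If it is chosen uniformly, its values at up to $t$ distinct nonzero points are independent and uniform, and are independent of its value at zero.

For (a), let every $f_s$ have degree at most $k$, with a common value $f_s(0)=\theta\in\{0,1\}$. A hospital with $k+1$ observations reveals $\theta$, so the error under $\mathcal B(u)$ is $o(1)$. Now take $\theta$ uniform, and the polynomials uniform given $\theta$. The NCC data are then independent of $\theta$, so no estimator has worst-case error below $1/2$.

For (b), let every $f_s$ have degree at most $k'-1$, with $\sum_sf_s(0)=\theta\in\{0,1\}$ modulo $Q$. The NCC sample determines every $f_s$, and hence $\theta$, with probability tending to one. Under $\mathcal B(u)$, again use the uniform prior, and condition on a sample in which some hospital has fewer than $k'$ observations. The polynomials of the other hospitals are independent and uniform whatever the value of $\theta$. Given them and $\theta$, the observations in that hospital are also independent and uniform. The data are therefore independent of $\theta$, and the worst-case error is at least $1/2-o(1)$.

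In both models, a fair guess has error $1/2$. ∎

## References

Cai, T. and Zheng, Y. (2011). Nonparametric evaluation of biomarker accuracy under nested case-control studies. *Journal of the American Statistical Association*, 106:569–580.

Cai, T. and Zheng, Y. (2012). Evaluating prognostic accuracy of biomarkers in nested case-control studies. *Biostatistics*, 13:89–100.

Cai, T. and Zheng, Y. (2013). Resampling procedures for making inference under nested case-control studies. *Journal of the American Statistical Association*, 108:1532–1544.

Chiba, H. and Morikawa, K. (2026). Semiparametric efficient inference under non-informative complex survey designs. arXiv:2609.17288.

Goldstein, L. and Zhang, H. (2009). Efficiency of the maximum partial likelihood estimator for nested case control sampling. *Bernoulli*, 15:569–597.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 5:361–374.

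Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics*, 11:286–295.

López-Nieto-Veitch, T., De Sabbata, R., Kim, R., Samuelsen, S. O., Støer, N. C. and Viallon, V. (2026). On the estimation of inclusion probabilities for weighted analyses of nested case control studies. arXiv:2601.04066.

Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements. *Journal of the European Mathematical Society*, 17:2545–2593.

Samuelsen, S. O. (1997). A pseudolikelihood approach to analysis of nested case-control studies. *Biometrika*, 84:379–394.

Shamir, A. (1979). How to share a secret. *Communications of the ACM*, 22:612–613.

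Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *Journal of Theoretical Probability*, 13:343–356.

Zeng, D. and Lin, D. Y. (2014). Efficient estimation of semiparametric transformation models for two-phase cohort studies. *Journal of the American Statistical Association*, 109:371–383.

Zhou, Q. M., Wang, X., Zheng, Y. and Cai, T. (2021). A new weighting method when not all the events are selected as cases in a nested case-control study. arXiv:2104.02665.

Zhou, Q. M., Wang, X., Zheng, Y. and Cai, T. (2022). New weighting methods when cases are only a subset of events in a nested case-control study. *Biometrical Journal*, 64.
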